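# Restricted distortion risk measures beyond finite distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the uncertainty sets of risk measures that satisfy the distortion axioms only on affine functions of an integrable random vector of dimension at least two. Lagos, Espinoza, Moreno and Vielma showed that, for a finite uniform distribution, this restricted family can be strictly larger than the classical one, because it contains expansions of classical sets. We consider vectors that have a density, or that have all moments and give no mass to hyperplanes. For these vectors we prove that the scalings of classical sets exhaust the restricted family if and only if the centered vector is pseudo-isotropic, which means elliptical when the variance is finite. Otherwise they form a meager subfamily. For densities with an exponential moment we characterize the restricted family through finitely many polynomials and, in the non-elliptical case, find the exact order of its metric entropy on balls.

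## 1. Introduction

The correspondence between coherent risk measures (Artzner et al., 1999) and convex uncertainty sets gives an axiomatic way to build robust optimization models (Bertsimas and Brown, 2009; Natarajan et al., 2009). Distortion risk measures are mixtures of Conditional Values-at-Risk (Kusuoka, 2001), and their uncertainty sets also appear in statistics and convex geometry (Koshevoy and Mosler, 1997; Dyckerhoff and Mosler, 2011; Molchanov and Turin, 2021). A portfolio model, however, only evaluates affine or linear functions of one random vector. Lagos et al. (2015) showed that imposing the axioms on these functions alone can give strictly more uncertainty sets. Their additional sets are expansions of classical sets around the mean, called epsilon scalings, and they certified strictness for a five-point planar distribution by exact integer programming. They left open a precise characterization of the restricted family.

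One continuous case is well understood. For elliptical distributions, and more generally for the pseudo-isotropic distributions of Eaton (1981), all law invariant coherent risk measures have homothetic uncertainty sets (e.g. Embrechts et al. (2002); Lagos et al. (2015, Lemma 5.1); Molchanov and Turin (2021, Example 3.4)). We are not aware of earlier descriptions of the restricted family for other continuous distributions.

In this paper we decide when the restricted family is strictly larger for two broad classes of integrable random vectors in dimension $d\ge2$. The first class contains every vector with a density. The second consists of the vectors that have all moments and give no mass to hyperplanes. In both classes, the restricted and classical families coincide exactly for the unbounded pseudo-isotropic distributions. If the distribution is not pseudo-isotropic, then most restricted sets, in the sense of Baire category, are not epsilon scalings. They do not even come from an affine combination of classical risk measures.

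For densities with an exponential moment we also give the characterization of the restricted family, and we measure its size. In the non-elliptical case its metric entropy on a ball, at accuracy $\eta$, has order $\eta^{-(k-1)/2}$, where $k\in\{2,\dots,d\}$ is the rank of the moment polynomials. When the support is bounded, the entropy of the epsilon scalings is only $O(\eta^{-1}\log(1/\eta))$. Finite distributions belong to neither class, so our results complement those of Lagos et al. (2015) for that case.

We proceed as follows. Section 2 fixes notation and collects background. Section 3 determines when the families coincide. Section 4 describes the restricted family through polynomials, and Section 5 compares its size with that of the epsilon scalings. Section 6 lists the cases that remain open.

## 2. Notation and Background on Restricted Risk Measures

### 2.1. Notation

We write $x'$ for the transpose of $x$, $|x|$ for its Euclidean norm and $\mathbb S$ for the unit sphere of $\mathbb R^d$. For a continuous function $h$ we let $\|h\|:=\max_{\mathbb S}|h|$.

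Throughout, $(\Omega,\mathcal F,\mathbb P)$ is atomless, $d\ge2$, and $\tilde u$ is an integrable random vector whose support affinely spans $\mathbb R^d$. We put
$$\bar u:=\mathbb E[\tilde u],\qquad \tilde v:=\tilde u-\bar u,\qquad C:=\overline{\operatorname{conv}}(\operatorname{supp}(\tilde u)).$$
An uncertainty set is a nonempty compact convex set $U\subset\mathbb R^d$. We describe it by the centered support function $h_U(x):=\max_{u\in U}x'(u-\bar u)$. Families of such sets carry the Hausdorff distance $\|h_{U_1}-h_{U_2}\|$.

### 2.2. Restricted Distortion Risk Measures

Let $\mathcal V$ be the space of random variables $x'\tilde u+x_0$, and let $\mathcal V_0$ be the subspace with $x_0=0$. A real function on a space of random variables is *coherent* if it is convex, positively homogeneous, translation equivariant and monotone. It is a *distortion risk measure* if it is also law invariant and additive on almost surely comonotone pairs. Each axiom is imposed only when all the variables involved lie in the space.

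The set $U$ induces the risk measure $x'\tilde u+x_0\mapsto x_0+\max_{u\in U}x'u$. The coherent risk measures on $\mathcal V$ are exactly those induced by uncertainty sets $U\subseteq C$ (Lagos et al., 2015, Theorem 2.3). As in that paper, $\mathcal U(\mathbb W^*)$, $\mathcal U(\mathbb V^*)$ and $\mathcal U(\mathbb V_0^*)$ denote the families of uncertainty sets of the distortion risk measures on $L_1$, $\mathcal V$ and $\mathcal V_0$. We call the members of the first family *classical* and those of the second *restricted*.

We write $x\sim y$ if $x'\tilde v$ and $y'\tilde v$ have the same distribution. We call $x$ and $y$ comonotone if these two variables are, that is, if
$$\big(x'(a-b)\big)\big(y'(a-b)\big)\ge0\qquad\text{for all }a,b\in\operatorname{supp}(\tilde u).$$

**Definition 2.1.** Let $\mathcal K$ be the set of sublinear functions $h:\mathbb R^d\to\mathbb R$ such that

- (K1) $h(x+y)=h(x)+h(y)$ whenever $x$ and $y$ are comonotone;
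- (K2) $h(x)=h(y)$ whenever $x\sim y$.

**Lemma 2.2.** $U\in\mathcal U(\mathbb V^*)$ if and only if $U\subseteq C$ and $h_U\in\mathcal K$.

*Proof.* Each element of $\mathcal V$ can be written uniquely as $x'\tilde v+t$, and its risk is $h_U(x)+t$. Two elements $x'\tilde v+t$ and $y'\tilde v+s$ have the same distribution exactly when $t=s$ and $x\sim y$. The constants have no effect on comonotonicity. ∎

The set $\mathcal K$ is a convex cone that is closed under uniform convergence on $\mathbb S$. Hence $\mathcal U(\mathbb V^*)$ is a complete metric space, closed under Minkowski convex combinations.

### 2.3. Classical Sets and Epsilon Scalings

Recall that $\mathrm{CVaR}_\delta(\tilde g)=\inf_t\{t+\delta^{-1}\mathbb E[(\tilde g-t)^+]\}$. For $\delta\in[0,1]$ let
$$Z_\delta(x):=\max\{\mathbb E[\tilde f\,x'\tilde v]:\ 0\le\tilde f\le1,\ \mathbb E[\tilde f]=\delta\}.\tag{1}$$
This is the integral over $[0,\delta]$ of the decreasing quantile function of $x'\tilde v$. For $\delta>0$, the function $c_\delta(x):=Z_\delta(x)/\delta=\mathrm{CVaR}_\delta(x'\tilde v)$ is the support function of the compact convex set
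$$D_\delta:=\{\delta^{-1}\mathbb E[\tilde f\tilde v]:\ 0\le\tilde f\le1,\ \mathbb E[\tilde f]=\delta\}.$$

We use the following standard facts.

- $Z_\delta\in\mathcal K$. It is continuous in $\delta$ and Lipschitz in $x$ with constant $\mathbb E|\tilde v|$.
- $Z_0=Z_1=0$ and $Z_\delta(x)=Z_{1-\delta}(-x)$. Also $Z_\delta(x)>0$ if $0<\delta<1$ and $x\ne0$.
- As $\delta\downarrow0$, $c_\delta$ increases to the possibly infinite support function $c_0$ of $C-\bar u$. In particular, $\bar u$ is an interior point of $C$.

The distortion risk measures on $L_1$ are the mixtures
$$\rho=\int_{(0,1]}\mathrm{CVaR}_\delta\,d\lambda(\delta),\tag{2}$$
where $\lambda$ is a probability measure with $\int\delta^{-1}d\lambda<\infty$. Indeed, on bounded variables such a representation holds with $\lambda$ on $[0,1]$, where $\mathrm{CVaR}_0$ is the essential supremum (Kusuoka, 2001; Föllmer and Schied, 2016, Section 4.7). A coherent risk measure on $L_1$ is continuous, so $\rho(1_A)/\mathbb P(A)$ is bounded. Letting $\mathbb P(A)\downarrow0$ gives the integrability condition, and (2) then extends to $L_1$ by continuity.

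The *epsilon scaling* of $\rho$ is $\varepsilon\rho+(1-\varepsilon)\mathbb E$, where $\varepsilon\ge0$. It multiplies $h_U$ by $\varepsilon$.

**Definition 2.3.** Let $\mathcal E$ be the family of epsilon scalings of classical sets that are contained in $C$. Let $\mathcal A$ be the family of $U\in\mathcal U(\mathbb V^*)$ for which
$$h_U=\int_{[0,1]}Z_\delta\,d\nu(\delta)\tag{3}$$
for some finite signed measure $\nu$.

By (2), $\mathcal A$ contains every restricted set induced by an affine combination of classical distortion risk measures. We have
$$\mathcal U(\mathbb W^*)\subseteq\mathcal E\subseteq\mathcal A\subseteq\mathcal U(\mathbb V^*)\subseteq\mathcal U(\mathbb V_0^*).\tag{4}$$

## 3. Distortion risk measures for continuous random variables in $\mathcal V$ and $\mathcal V_0$

In this section we determine when the classical sets, or their scalings, exhaust the restricted family. We work under either of the following hypotheses.

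- **(H1)** No two linearly independent vectors are comonotone.
- **(H2)** Every hyperplane has probability zero, and $\mathbb E|\tilde u|^p<\infty$ for every $p\geq1$.

The second covers singular models such as $\tilde u=(\tilde\xi,\tilde\xi^2,\dots,\tilde\xi^d)$ with $\tilde\xi$ uniform on $[0,1]$, whose components are all comonotone.

**Definition 3.1.** We call $\tilde u$ *pseudo-isotropic* if there is a random variable $\tilde\xi$ such that, for each $x\neq0$, $x'\tilde v$ is distributed as a positive multiple of $\tilde\xi$.

If $\tilde u$ has a covariance matrix $\Sigma$, the multiple must be proportional to $(x'\Sigma x)^{1/2}$. In that case pseudo-isotropic means elliptical.

Our plan is to find a point at which every function (3) is differentiable and some member of $\mathcal K$ is not. This requires a few lemmas.

**Lemma 3.2.** Hypothesis (H1) holds if the directions of the differences of points of $\operatorname{supp}(\tilde u)$ are dense in $\mathbb S$. In particular, it holds if the support has positive Lebesgue measure or contains $\mathbb Z_+^d$. Under (H1), every sublinear function satisfies (K1).

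*Proof.* If the directions are dense and $x,y$ are comonotone, then $(x'z)(y'z)\ge0$ for all $z$. This is impossible for independent $x,y$, since some $z$ has $x'z=1$ and $y'z=-1$. The differences of a set of positive measure fill a neighborhood of the origin by Steinhaus' theorem, and those of $\mathbb Z^d_+$ fill $\mathbb Z^d$.

Under (H1), nonzero comonotone vectors satisfy $y=tx$. Here $t>0$ because $x'\tilde u$ is not constant. So (K1) follows from positive homogeneity. ∎

Let $\tilde u^\circ$ be an independent copy of $\tilde u$. We call $x\ne0$ *regular* if $\mathbb P(x'\tilde u=x'\tilde u^\circ,\ \tilde u\ne\tilde u^\circ)=0$. The next lemma is a version of the known differentiability of CVaR (e.g. Tasche (2002)).

**Lemma 3.3.** Almost every $x$ is regular, and every $x\neq0$ is regular if hyperplanes have probability zero. Every function of the form (3) is differentiable at every regular point.

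*Proof.* For $a\ne b$ the set $\{x:x'a=x'b\}$ is Lebesgue null, so Fubini's theorem gives the first claim. The second follows by conditioning on $\tilde u^\circ$.

Let $x$ be regular and $0<\delta<1$. Choose $t$ with $\mathbb P(x'\tilde v>t)\le\delta\le\mathbb P(x'\tilde v\ge t)$. Every feasible $\tilde f$ in (1) satisfies
$$\mathbb E[\tilde f\,x'\tilde v]=\delta t+\mathbb E[\tilde f\,(x'\tilde v-t)].$$
Hence the maximizers equal $1$ on $\{x'\tilde v>t\}$ and $0$ on $\{x'\tilde v<t\}$. If $\{x'\tilde v=t\}$ has positive probability, regularity makes $\tilde v$ almost surely constant on this event. So $\mathbb E[\tilde f\tilde v]$ is the same for all maximizers.

Thus $x$ exposes a single point of $D_\delta$, which means that $Z_\delta$ is differentiable at $x$. The functions $Z_\delta$ have a common Lipschitz constant, so dominated convergence gives the claim for (3). ∎

**Lemma 3.4.** Assume (H1) and that $\tilde u$ is not pseudo-isotropic. Then for each $x_0$ in a set of regular points of positive Lebesgue measure, some $h\in\mathcal K$ is not differentiable at $x_0$.

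*Proof.* Suppose that for each $\delta$ the ratio $Z_\delta/Z_{1/2}$ were constant on $\mathbb R^d\setminus\{0\}$. Then the quantile function of $x'\tilde v/Z_{1/2}(x)$ would not depend on $x$, and $\tilde u$ would be pseudo-isotropic. So $r:=Z_\delta/Z_{1/2}$ is not constant for some $\delta\in(0,1)$.

The function $r$ is locally Lipschitz on the connected open set $\mathbb R^d\setminus\{0\}$. Hence $\nabla r(x_0)\neq0$ on a set of regular points of positive measure. For such a point let
$$h:=\max\{Z_\delta,\ r(x_0)Z_{1/2}\}.$$
This function is sublinear and satisfies (K2), so it lies in $\mathcal K$ by Lemma 3.2. The two terms of the maximum agree at $x_0$, and their gradients there differ by $Z_{1/2}(x_0)\nabla r(x_0)\ne0$. ∎

Without (H1), a maximum need not satisfy (K1). We then use a limiting shape of the sets $D_\delta$ as $\delta\downarrow0$. This gives the following lemma, which is proved in Appendix A.

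**Lemma 3.5.** If $\tilde u$ has all moments and (H1) fails, then some $h\in\mathcal K$ is not differentiable at some $x_0\ne0$.

**Lemma 3.6.** Suppose that some $h\in\mathcal K$ is not differentiable at $x_0$. If $\mathcal B\subseteq\mathcal U(\mathbb V^*)$ is closed and $h_U$ is differentiable at $x_0$ for all $U\in\mathcal B$, then $\mathcal B$ is nowhere dense in $\mathcal U(\mathbb V^*)$.

*Proof.* Since $\bar u$ is interior to $C$, a small positive multiple of $h$ equals $h_{U_0}$ for some $U_0\in\mathcal U(\mathbb V^*)$. Let $U\in\mathcal B$ and $0<s<1$. The set $(1-s)U+sU_0$ is restricted, and its support function is not differentiable at $x_0$. So it lies outside $\mathcal B$, and it tends to $U$ as $s\downarrow0$. ∎

We can now prove our main result.

**Theorem 3.7.**

1. If $\tilde u$ is pseudo-isotropic, then $\mathcal U(\mathbb V^*)=\mathcal E$, and this family consists of the sets $\bar u+tD_{1/2}$, $t\geq0$, that lie in $C$. If the support is unbounded, all of them are classical. If it is bounded, $C$ is the only one that is not.
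2. If $\tilde u$ is not pseudo-isotropic and satisfies (H1) or (H2), then $\mathcal A$ is meager in $\mathcal U(\mathbb V^*)$. In particular, the restricted sets outside $\mathcal A$ are dense in $\mathcal U(\mathbb V^*)$.

*Proof.* For 1, normalize $\tilde\xi$ so that $\mathrm{CVaR}_{1/2}(\tilde\xi)=1$. Then $x'\tilde v$ is distributed as $c_{1/2}(x)\tilde\xi$, so $x/c_{1/2}(x)\sim y/c_{1/2}(y)$ for all nonzero $x,y$. Every $h\in\mathcal K$ therefore equals $tc_{1/2}$ for some $t$, and $t\ge0$ because $h(x)+h(-x)\ge0$. This proves the first assertion.

Let $s:=\operatorname{ess\,sup}\tilde\xi$. Then $c_0=sc_{1/2}$, so the restricted sets correspond to the finite $t\in[0,s]$. The continuous function $\delta\mapsto\mathrm{CVaR}_\delta(\tilde\xi)$ takes every value in $[0,s)$, so these values give classical sets. If $s=\infty$, the support is unbounded and we are done.

If $s<\infty$, the support is bounded. Then $c_{1/2}$ is proportional to $(x'\Sigma x)^{1/2}$ and $C$ is an ellipsoid. Each of its infinitely many boundary points is exposed, and so has probability $\mathbb P(\tilde\xi=s)$. This probability must be zero. Hence $\mathrm{CVaR}_\delta(\tilde\xi)<s$ for all $\delta>0$, and $C$ is not classical by (2).

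For 2, there are a regular point $x_0$ and a function $h\in\mathcal K$ that is not differentiable at $x_0$. If (H1) holds, this is Lemma 3.4. Otherwise (H2) holds, and it follows from Lemmas 3.5 and 3.3.

Let $\mathcal A_n$ consist of the restricted sets that satisfy (3) with $\nu$ of total variation at most $n$. These measures form a weakly* sequentially compact set and $\delta\mapsto Z_\delta(x)$ is continuous, so $\mathcal A_n$ is closed. By Lemmas 3.3 and 3.6 it is nowhere dense. Hence $\mathcal A=\bigcup_n\mathcal A_n$ is meager, and its complement is dense by Baire's theorem. ∎

**Corollary 3.8.** Assume (H1) or (H2). Then

1. $\mathcal E=\mathcal U(\mathbb V^*)$ if and only if $\tilde u$ is pseudo-isotropic.
2. $\mathcal U(\mathbb W^*)=\mathcal U(\mathbb V^*)$ if and only if $\tilde u$ is pseudo-isotropic with unbounded support.
3. $\mathcal U(\mathbb W^*)=\mathcal U(\mathbb V_0^*)$ if and only if $\tilde u$ is pseudo-isotropic with unbounded support and $\bar u=0$.

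*Proof.* Statements 1 and 2 follow from Theorem 3.7 and (4). For 3 we may assume, by 2 and (4), that $\tilde u$ is pseudo-isotropic and unbounded. Then $C=\mathbb R^d$, so $x'\tilde u\le y'\tilde u$ a.s. forces $x=y$, and monotonicity is vacuous on $\mathcal V_0$.

If $\bar u=0$, the remaining axioms say that $h_U\in\mathcal K$, so $\mathcal U(\mathbb V_0^*)=\mathcal U(\mathbb V^*)$. If $\bar u\ne0$, the set $\{2\bar u\}$ induces the distortion risk measure $2\mathbb E$ on $\mathcal V_0$. It is not classical, because classical sets contain $\bar u$. ∎

**Remark 3.1.** Some hypothesis is needed in Corollary 3.8. If $\tilde u$ is uniform on the vertices of a simplex, then every function of $\tilde u$ is affine. The restricted and classical families then agree by the characterization of Bertsimas and Brown (2009), although $\tilde u$ is not pseudo-isotropic.

## 4. Polynomial Description of the Restricted Sets

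Theorem 3.7 shows that epsilon scalings usually miss most restricted sets. We now describe all of these sets when $\tilde u$ satisfies (H1) and has *light tails*, meaning that $\mathbb E[e^{\theta|\tilde u|}]<\infty$ for some $\theta>0$. The description uses the homogeneous polynomials
$$m_j(x):=\mathbb E[(x'\tilde v)^j],\qquad j\ge2.$$

A *signature* is a finite tuple $p=(p_0,\dots,p_r)$ of homogeneous polynomials of positive degree in which $p_0$ is a positive definite quadratic form. We say that $h$ *factors through* $p$ if $p(x)=p(y)$ implies $h(x)=h(y)$.

**Theorem 4.1.**

1. Assume (H1) and light tails. For all sufficiently large $J$, the signature $p=(m_2,\dots,m_J)$ satisfies $x\sim y\iff p(x)=p(y)$, and
$$\mathcal U(\mathbb V^*)=\{U\subseteq C:\ h_U\text{ factors through }p\}.\tag{5}$$
2. Conversely, for every signature $p$ there is a centered light-tailed $\tilde u$, with a smooth positive density on $\mathbb R^d$, for which $x\sim y\iff p(x)=p(y)$ and (5) holds.

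*Proof.* Under light tails the distribution of $x'\tilde v$ is determined by its moments. So $x\sim y$ if and only if $m_j(x)-m_j(y)=0$ for all $j\ge2$. By Hilbert's basis theorem, finitely many of these polynomials generate the same ideal of $\mathbb R[x,y]$ as all of them. This gives the equivalence in 1, and (5) follows from Lemmas 2.2 and 3.2.

For 2, a linear change of coordinates lets us assume $p_0(x)=|x|^2$. For $l\geq1$, multiply $p_l$ by a power of $p_0$ to obtain polynomials $q_l$ of distinct degrees $n_l\ge3$. The maps $p$ and $(p_0,q_1,\dots,q_r)$ have the same fibers.

Let $\gamma_s$ be the density of $N(0,sI)$ and put
$$f:=\gamma_2+\theta\sum_{l=1}^r q_l(-\nabla)\gamma_1 .$$
The sum is a polynomial times $\gamma_1$, so $\gamma_2/2\le f\le2\gamma_2$ for small $\theta>0$. Moreover,
$$\int e^{itx'u}f(u)\,du=e^{-t^2|x|^2}+\theta e^{-t^2|x|^2/2}\sum_{l=1}^r(it)^{n_l}q_l(x).$$
Since $n_l\geq3$, $f$ is a probability density with mean zero and covariance $2I$. As a function of $t$, the right-hand side determines first $|x|$ and then each $q_l(x)$, and it is determined by them. This proves the equivalence, and (5) follows as before. ∎

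**Example 4.1.** Let $\tilde u$ be uniform on $[-1,1]^d$. The cumulant of order $2j$ of $x'\tilde u$ is $\frac{2^{2j}B_{2j}}{2j}\sum_ix_i^{2j}$, and the Bernoulli numbers $B_{2j}$ are nonzero. So $x\sim y$ exactly when $y$ is a signed permutation of $x$.

The restricted sets are therefore all the uncertainty sets in the cube that are invariant under signed permutations. They include the budget sets $\{u\in[-1,1]^d:\sum_i|u_i|\le\Gamma\}$, $\Gamma>0$, of Bertsimas and Sim (2004). By Lemma 3.3, $\mathcal A$ contains no polytope with more than one point, and hence no budget set.

Lagos et al. (2015, Section 6) observed that law invariance can be vacuous on a small finite space. For light-tailed densities, an arbitrarily small perturbation makes both law invariance and comonotone additivity vacuous. The proof borrows the dimension count of Whitney's embedding theorem.

**Proposition 4.2.** Let $\tilde u$ have light tails and a density $f$, and let $0<\theta<1$. There is a density $f_1$ with $|f_1-f|\le\theta f$, and with the same mean and covariance, for which every uncertainty set contained in $C$ is restricted.

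*Proof.* Assume $\bar u=0$. Consider the linear map that sends a bounded measurable $g$ to the moments $\int u^\alpha gf\,du$ of order at most $4d+1$. It is onto, since no nonzero polynomial vanishes on a set of positive measure. So the image of $\{g:|g|\le\theta\}$ is a neighborhood of zero.

Let $P$ be the space of $2d$-tuples of homogeneous polynomials of degrees $3,5,\dots,4d+1$. With $f_1=(1+g)f$ we can keep the moments of order at most two fixed and move $(m_3,m_5,\dots,m_{4d+1})$ freely in an open subset of $P$.

For $x\ne y$ and odd $j$, some form of degree $j$ separates $x$ from $y$, namely the $j$-th power of a separating linear form. So $p(x)=p(y)$ imposes $2d$ independent linear conditions on $p\in P$. Consequently
$$\{(x,y,p):\ |x|^2+|y|^2=1,\ x\ne y,\ p(x)=p(y)\}$$
is a smooth manifold of dimension $\dim P-1$, and its projection to $P$ has measure zero. By homogeneity, every $p$ outside this projection is injective on $\mathbb R^d$. For such a choice of moments, $x\sim y$ implies $x=y$. The support is unchanged, so Lemmas 2.2 and 3.2 finish the proof. ∎

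**Remark 4.1.** If $0$ is interior to $C$, monotonicity is vacuous on $\mathcal V_0$ (Lagos et al., 2015, Lemma 3.1). Under (H1) and light tails, the proof of Theorem 4.1 then also describes $\mathcal U(\mathbb V_0^*)$. It consists of all uncertainty sets whose ordinary support function factors through the raw moments $(\mathbb E[(x'\tilde u)^j])_{1\le j\le J}$, for $J$ large.

## 5. Approximation of Restricted Sets by Epsilon Scalings

In this section we measure how much larger the restricted family is. For a family $\mathcal B$, the *entropy* $H(\mathcal B,\eta)$ is the logarithm of the least number of balls of radius $\eta$ that cover $\mathcal B$. Let $\mathcal U_R$ be the family of restricted sets contained in the ball of radius $R$ around $\bar u$.

The *rank* $k$ of a light-tailed $\tilde u$ is the maximum, over $J$ and $x$, of the rank of the Jacobian of $(m_2,\dots,m_J)$ at $x$. By the constant rank theorem, $d-k$ is the local dimension at a generic point of its $\sim$-class. So $k=d$ in Example 4.1 and Proposition 4.2. Every $k\in\{1,\dots,d\}$ occurs, by Theorem 4.1 applied to $(|x|^2,x_1,\dots,x_{k-1})$.

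We will use two published results.

- **(F1)** The convex functions on $[0,1]^n$ with a given uniform bound and a given Lipschitz constant have entropy $O(\eta^{-n/2})$ in the supremum norm (Bronshtein, 1976; see also Guntuboyina and Sen, 2013, Theorem 3.2).
- **(F2)** A compact semialgebraic set of dimension at most $n$ is the union of the images of finitely many continuous maps on $[0,1]^n$ that are $C^2$ in the open cube, with bounded first and second derivatives. This is the Yomdin–Gromov lemma (Burguet, 2008).

**Theorem 5.1.** Assume that $\tilde u$ satisfies (H1), has light tails and is not elliptical. Then $k\ge2$, and for every $R>0$ there are $\kappa_1,\kappa_2>0$ such that, for all small $\eta$,
$$\kappa_1\eta^{-(k-1)/2}\le H(\mathcal U_R,\eta)\le\kappa_2\eta^{-(k-1)/2}.$$

*Proof.* An invertible linear change of coordinates preserves $k$ and changes distances and radii by bounded factors. We may therefore assume $m_2(x)=|x|^2$.

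Take $J$ large enough for Theorem 4.1 and for the rank to be attained. Let $M$ be the restriction of $(m_3,\dots,m_J)$ to $\mathbb S$. By homogeneity, the maximal rank of its differential is $n:=k-1$. If $n=0$, then $M$ is constant, all unit vectors are equivalent, and $\tilde u$ is elliptical. So $n\ge1$.

*Upper bound.* By semialgebraic choice (van den Dries, 1998, Chapter 6), some semialgebraic set $T\subseteq\mathbb S$ contains exactly one point of each nonempty fiber of $M$. We have $\dim T\le n$. Otherwise $T$ would contain a $C^1$ manifold of larger dimension, on which $M$ could not be injective by the constant rank theorem. The closure of $T$ has the same dimension, so (F2) covers it by finitely many maps $\psi_l$.

By (K2), any two restricted sets satisfy
$$\|h_{U_1}-h_{U_2}\|=\max_l\ \max_{s\in[0,1]^n}|h_{U_1}(\psi_l(s))-h_{U_2}(\psi_l(s))|.$$
Choose $A$ so large that $s\mapsto z'\psi_l(s)+A|s|^2$ is convex for all $l$ and all $|z|\le R$. For $U\in\mathcal U_R$, the function $h_U(\psi_l(s))+A|s|^2$ is a maximum of such functions. It is thus convex, and it is bounded and Lipschitz uniformly in $U$. Applying (F1) for each $l$ gives the upper bound.

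*Lower bound.* We use the usual construction with disjoint bumps, placed in the space of moments. Choose $n$ components of $M$ that form a map $\pi:\mathbb S\to\mathbb R^n$ of rank $n$ at some point. Then $\pi(\mathbb S)$ contains a cube. For small $r$, this cube contains $N\ge\kappa r^{-n}$ points $z_i$ at mutual distance greater than $2r$, where $\kappa>0$ is fixed.

Fix a smooth $\beta:\mathbb R^n\to[0,1]$ supported in the unit ball with $\beta(0)=1$. For $I\subseteq\{1,\dots,N\}$ put
$$F_I(z):=ar^2\sum_{i\in I}\beta\Big(\frac{z-z_i}{r}\Big),\qquad h_I(x):=b|x|\Big(1+F_I\big(\pi(x/|x|)\big)\Big),$$
with $h_I(0):=0$. The $C^2$ norm of $F_I$ is $O(a)$, uniformly in $I$ and $r\le1$.

At $x\in\mathbb S$, the Hessian of $h_I$ annihilates $x$ and equals $b(\mathrm{Id}+O(a))$ on $x^\perp$. So for a small fixed $a\in(0,1]$, $h_I$ is convex on every line that misses the origin. By continuity it is convex everywhere. It factors through $(m_2,\dots,m_J)$ and is at most $2b|x|$. For a small fixed $b>0$ it therefore defines a member of $\mathcal U_R$, by Theorem 4.1.

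Distinct index sets give functions at distance at least $abr^2$. Taking $abr^2=3\eta$ yields $H(\mathcal U_R,\eta)\ge N\log2\geq\kappa_1\eta^{-n/2}$. ∎

For bounded distributions, the epsilon scalings obey a bound whose exponent does not depend on the dimension.

**Proposition 5.2.** If $\tilde u$ is bounded, then $H(\mathcal E,\eta)=O(\eta^{-1}\log(1/\eta))$. If in addition $\tilde u$ satisfies (H1) and is not elliptical, then $\mathcal E$ is nowhere dense in $\mathcal U(\mathbb V^*)$.

*Proof.* Every $U\in\mathcal E$ satisfies (3) with $\nu\ge0$. Using $Z_\delta(x)=Z_{1-\delta}(-x)$ for $\delta>1/2$, we can write
$$h_U(x)=\int c_\delta(x)\,d\lambda_+(\delta)+\int c_\delta(-x)\,d\lambda_-(\delta)\tag{6}$$
with nonnegative measures $\lambda_\pm$ on $[0,1/2]$. Since $h_U\le c_0$ and $c_\delta\ge c_{1/2}$, their total mass is at most $\Lambda:=\|c_0\|/\min_{\mathbb S}c_{1/2}$.

Let $w(\delta)$ be the average of $c_\delta$ over $\mathbb S$. For $\delta<\gamma$, the function $c_\delta-c_\gamma$ is nonnegative and $2\|c_0\|$-Lipschitz. So $\|c_\delta-c_\gamma\|\ge\eta$ implies $w(\delta)-w(\gamma)\ge\kappa\eta^d$ for a fixed $\kappa>0$. Hence the functions $c_\delta$, $0\le\delta\le1/2$, have an $\eta$-net of size $O(\eta^{-d})$.

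Now let $\lambda$ be a probability measure on $[0,1/2]$ with quantile function $\delta(t)$, and let $n:=\lceil1/\eta\rceil$. For $x\in\mathbb S$, the map $t\mapsto c_{\delta(t)}(x)$ is monotone with values in $[0,\|c_0\|]$. Therefore
$$\Big\|\int c_\delta\,d\lambda-\frac1n\sum_{j=1}^nc_{\delta(j/n)}\Big\|\le\frac{\|c_0\|}{n}.$$
Apply this to the normalizations of $\lambda_\pm$, replace each term by a point of the net, and round the two masses to multiples of $\eta$. This gives an $O(\eta)$-net of $\mathcal E$ whose size has logarithm $O(\eta^{-1}\log(1/\eta))$.

For the second claim, let $\mathcal B\supseteq\mathcal E$ consist of the restricted sets that satisfy (6) with total mass at most $\Lambda$. This family is closed, by weak compactness of the measures and continuity of $\delta\mapsto c_\delta(x)$ on $[0,1/2]$.

The convex function $c_0$ is differentiable almost everywhere. So we can choose $x_0$ in Lemma 3.4 such that $c_0$ is differentiable at $\pm x_0$. Both of these points are regular. By Lemma 3.3 and dominated convergence, every function (6) is differentiable at $x_0$, and Lemma 3.6 applies. ∎

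For the uniform distribution on the cube, the restricted family thus has entropy of order $\eta^{-(d-1)/2}$. When $d\ge4$, this exceeds the entropy of the epsilon scalings by at least a power of $1/\eta$.

Our last example shows that "meager" cannot be replaced by "nowhere dense" in Theorem 3.7.

**Example 5.1.** Let $B_1,B_2,\dots$ be origin-symmetric convex bodies in the unit ball, chosen so that every origin-symmetric uncertainty set in that ball is the limit of a subsequence. We make three further choices.

- Take $R_n\ge1$ so that the bodies $R_nB_n$ increase to $\mathbb R^d$.
- Take $\tau_n\in(0,1)$ so that the set $D_{\tau_n}$ of the uniform distribution on $B_n$ is within $1/n$ of $B_n$.
- Take positive weights $\alpha_n$ with sum one that decrease fast enough for $\sum_{j>n}\alpha_jR_j\le\tau_n\alpha_n/n$.

Let $\tilde u$ be uniform on $R_nB_n$ with probability $\alpha_n$, and put $\delta_n:=\tau_n\alpha_n$. On $\mathbb S$ we have
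$$h_{B_n}-1/n\ \le\ c_{\delta_n}/R_n\ \le\ h_{B_n}+1/n.$$
The left inequality follows by restricting $\tilde f$ in (1) to the $n$-th component. The right one follows by taking $t=R_nh_{B_n}(x)$ in the definition of CVaR.

Since $C=\mathbb R^d$, every origin-symmetric uncertainty set is a limit of members of $\mathcal E$. Since $x\sim-x$, every restricted set is origin-symmetric. So $\mathcal E$ is dense in $\mathcal U(\mathbb V^*)$. The restricted sets are not all homothetic and $\tilde u$ has a density, so $\mathcal E$ is also meager by Theorem 3.7.

## 6. Conclusions

For integrable distributions with a density in dimension at least two, and more generally under (H1) or (H2), we have shown that restricting the distortion axioms to affine random variables strictly enlarges the family of uncertainty sets, except for the unbounded pseudo-isotropic distributions. Epsilon scalings account for the whole restricted family in the pseudo-isotropic case and for a meager part of it otherwise. Under (H1) and light tails, the family is determined by the mean, the convex hull of the support and finitely many moment polynomials. In the non-elliptical case, the rank of these polynomials fixes the order of its entropy.

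We have not classified the distributions that fail both hypotheses. If $x$ and $y$ are linearly independent and comonotone, then $(x-y)'\tilde u$ is a $1$-Lipschitz function of $(x+y)'\tilde u$. The remaining distributions are therefore concentrated on a Lipschitz hypersurface, and they either charge a hyperplane or lack some moment. Remark 3.1 shows that Corollary 3.8 can fail for finite supports. We do not know whether it holds for every infinite support.

## Appendix A. Proof of Lemma 3.5

*Proof.* Let $w(\delta)$ be the average of $c_\delta$ over $\mathbb S$. It is positive and nonincreasing on $(0,1)$. By Hölder's inequality in (1),
$$w(\delta)\le\delta^{-1/p}\big(\mathbb E|\tilde v|^p\big)^{1/p}\qquad\text{for every }p>1.$$
If $\liminf_{\delta\downarrow0}w(\delta/2)/w(\delta)>1$, then $w(2^{-j})$ would grow at least geometrically in $j$, contradicting this bound for large $p$. So there is a sequence $\delta_n\to0$ with $w(\delta_n/2)/w_n\to1$, where $w_n:=w(\delta_n)$.

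The sets $D_{\delta_n}/w_n\subseteq D_{\delta_n/2}/w_n$ contain the origin and have bounded mean width, so they are uniformly bounded. Along a subsequence they converge to compact convex sets $L\subseteq L_1$. Both support functions have average $1$ over $\mathbb S$, so $L=L_1$. The set $L$ contains the origin and at least one other point. Its support function $h=\lim c_{\delta_n}/w_n$ belongs to $\mathcal K$.

We claim that every extreme point $e$ of $L$ is a limit of points $z_n/w_n$ with $z_n\in\operatorname{supp}(\tilde v)$. Take $e_n\in D_{\delta_n}/w_n$ with $e_n\to e$. We can write $e_n=\mathbb E_n[\tilde v]/w_n$, where $\mathbb E_n$ is expectation under a probability with density $\tilde f_n/\delta_n$ and $0\le\tilde f_n\le1$.

Fix a coordinate $i$, and let $t_n$ be a median of $\tilde v_i$ under this probability. Choose $\tilde g_n$ with values in $[0,1]$ that equals $1$ on $\{\tilde v_i>t_n\}$, equals $0$ on $\{\tilde v_i<t_n\}$, and has $\mathbb E_n[\tilde g_n]=1/2$. The points
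$$e_n^+:=2\,\mathbb E_n[\tilde g_n\tilde v]/w_n,\qquad e_n^-:=2\,\mathbb E_n[(1-\tilde g_n)\tilde v]/w_n$$
lie in $D_{\delta_n/2}/w_n$ and have midpoint $e_n$. Their limit points lie in $L$ and $e$ is extreme, so both sequences converge to $e$. It follows that
$$\mathbb E_n\big|\tilde v_i/w_n-(e_n)_i\big|\ \le\ 2\,\mathbb E_n|\tilde v_i-t_n|/w_n\ =\ (e_n^+-e_n^-)_i\ \longrightarrow\ 0 .$$
This holds for every $i$, so $\mathbb E_n|\tilde v/w_n-e|\to0$, which proves the claim.

Suppose now that $h$ is differentiable at every $x\ne0$. Then every supporting hyperplane meets $L$ in a single point. As $L$ is not a point, it has nonempty interior and all its boundary points are extreme. Every direction is then the direction of a chord between two extreme points. By the claim, the directions of differences of support points are dense in $\mathbb S$. Lemma 3.2 gives (H1), contrary to the hypothesis. ∎
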